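# Exact first-order calculus and optimality conditions for bilevel programs with a continuum of nonconvex followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimistic bilevel programs in which the leader minimizes an average over followers whose linear cost vectors have a compactly supported $C^1$ density. The followers choose from a compact set, and their problem may be nonconvex or mixed-integer. The upper-level cost is $C^1$, and $C^2$ in the lower-level variable. For this model we derive necessary optimality conditions without partial calmness and without inner semicontinuity. For smooth data with a fixed feasible set or linearly independent constraints, we compute the directional derivative of the leader's objective exactly, including the effect of followers who jump between global minimizers. For Lipschitzian data we obtain a Karush–Kuhn–Tucker rule under a lower-level Mangasarian–Fromovitz condition. If the right-hand sides of the constraints are independently distributed with a compactly supported $C^1$ density, and the lower level is feasible near its support, then a rule with one additional term holds under no constraint qualification.

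**Keywords:** Bilevel programming; Value functions; Partial calmness; Minty parametrization; Necessary optimality conditions

**Mathematics Subject Classifications:** 90C26; 90C15; 49J52; 49J53

## 1. Introduction and overview

In an *optimistic bilevel program* a leader chooses $x$ in a closed set $X\subset\mathbb R^n$. A follower answers with a global minimizer $y$ of $f(x,\cdot)$ over

$$K(x):=\{y\in Y\mid g_i(x,y)\le0,\ i=1,\dots,p\}\subset\mathbb R^m,$$

and the leader pays the least value of $F(x,y)$ among such answers.

Dempe, Dutta and Mordukhovich [8] obtained necessary conditions for this problem that contain only first derivatives or subgradients of the data. For smooth data and constraints independent of $x$, their condition in the leader's variable has the form

$$0\in\nabla_xF(\bar x,\bar y)+r\Big(\nabla_xf(\bar x,\bar y)-\sum_s\eta_s\nabla_xf(\bar x,y_s)\Big)+N(\bar x;X).\tag{1.1}$$

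Here $r>0$, the $y_s$ are optimal answers to $\bar x$, and the $\eta_s$ are convex weights. Thus the leader's gradient is balanced by a *signed combination of the follower's gradients with total weight zero*. Under inner semicontinuity of the solution map this combination cancels.

The main hypothesis behind (1.1) is the *partial calmness* of Ye and Zhu [20], which is restrictive [11] and cannot be dropped. For $Y=[-1,1]$, $f=y^4/4-x^2y$ and $F=x+y$, the answer to a small $x$ is $|x|^{2/3}$. Hence $\bar x=0$ is a local solution, although $\nabla_xF=1$ and $\nabla_xf(0,\cdot)\equiv0$.

We show that this obstruction disappears when the leader faces a *population* of followers or, equivalently, one follower with uncertain costs. The follower of *type* $\xi\in\mathbb R^m$ has the value function and solution set

$$\varphi(x,\xi):=\min_{y\in K(x)}\{f(x,y)-\langle\xi,y\rangle\},\qquad \Psi(x,\xi):=\operatorname*{Argmin}_{y\in K(x)}\{f(x,y)-\langle\xi,y\rangle\}.$$

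The leader's problem is

$$\text{minimize }\ \Phi(x):=\int\rho(\xi)\min_{y\in\Psi(x,\xi)}F(x,y)\,d\xi\quad\text{subject to }x\in X.\tag{1.2}$$

The following **standing assumptions** hold throughout.

- The set $Y$ is nonempty and compact, and lies in the ball $R\mathbb B$ of radius $R$.
- The functions $f$ and $g$ are continuous.
- The function $F$ is $C^1$, and $\nabla^2_{yy}F$ exists and is continuous.
- The probability density $\rho$ is $C^1$ with compact support.

Three lines of earlier work are relevant.

The *first* weakens partial calmness by adding the lower-level Karush–Kuhn–Tucker (KKT) system to the constraints [21]. The resulting conditions contain second derivatives. They still require a calmness property, which is generic when $n=1$ [9].

The *second* treats stochastic bilevel programs scenario by scenario. Xu and Ye [18] use qualification conditions for lower-level variational inequalities. Tao and Xu [17] allow nonconvex followers but assume stochastic partial calmness. For linear programs, Burtscheidt, Claus and Dempe [5] prove Lipschitz continuity and differentiability under random right-hand sides, and Claus [6] proves continuity under random costs.

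The *third* exploits the smoothing effect of random linear terms. Suggala and Netrapalli [16] prove stability in the mean of minimizers over a fixed set. Berthet *et al.* [4] differentiate expected solutions with respect to the cost vector. McAllester, Hazan and Keshet [10] express the gradient of an expected loss as a limit of finite differences when the feasible set is finite and the parameter enters linearly.

The difficulty with nonconvex followers, known since Mirrlees [13], is that their answers jump. In (1.2) the indifferent types form a null set, yet they contribute at first order; see Example 3.2. We therefore index the pairs $(\xi,y)$ with $y\in\operatorname{co}\Psi(\bar x,\xi)$ by the sum $z=\xi+y$. In this variable the jumps occupy positive volume. For smooth data with a fixed feasible set or linearly independent constraints, we prove the *equality*

$$\Phi'(\bar x;d)=\langle c,d\rangle+\int\sigma(z)\min_{w\in U(z)}\langle w,d\rangle\,dz.\tag{1.3}$$

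Here $c$ is the mean of $\nabla_xF$. The set $U(z)$ consists of convex combinations of $x$-gradients of the lower-level Lagrangian at optimal answers with barycenter $y$. The weight $\sigma$ is bounded, has integral zero, and is computed from $\rho$, $F$ and the answers to the single decision $\bar x$. It takes the place of the unknown penalty parameter in (1.1).

The parametrization by $z$ is due to Minty [12], and its use with weak continuity of minors appears in Alberti and Ambrosio [1]. Integration by parts over types is standard in the theory of screening [14]. Our contributions are the increment identity of Theorem 2.2 for nonsmooth value functions, and the derivative formulas and multiplier rules derived from it.

Section 2 establishes this identity and a chain rule. Section 3 proves (1.3) and draws its consequences. Section 4 treats Lipschitzian data under lower-level regularity. Section 5 removes lower-level regularity when the right-hand sides are also random.

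## 2. Generalized differentiation and an increment identity

We write $\partial$ and $N$ for the basic (limiting) subdifferential and normal cone. For a locally Lipschitzian function $h$, the set $\bar\partial h:=\operatorname{co}\partial h$ is the Clarke subdifferential. We use the following facts [15, Chapters 8 and 9].

- The set $\bar\partial h(\bar x)$ is the convex hull of the limits of gradients at nearby points, and it contains all Fréchet supergradients.
- Its support function is $h^\circ(\bar x;d):=\limsup_{x\to\bar x,\,t\downarrow0}(h(x+td)-h(x))/t$.
- It is a singleton exactly when $h$ is strictly differentiable at $\bar x$.
- The mappings $\partial h$, $\bar\partial h$ and $N(\cdot;Y)$ have closed graphs.

The integral of a set-valued mapping is the set of integrals of its measurable selections. For a bounded measurable mapping with nonempty compact convex values on a set of finite measure, the integral is compact and convex. Its support function is the integral of the support functions [3, Chapter 8]. Hausdorff measure is denoted by $\mathcal H^k$.

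Let $\psi$ be concave and $R$-Lipschitzian on $\mathbb R^m$, and put

$$e_\psi(z):=\max_\xi\big\{\psi(\xi)+\langle\xi,z\rangle-\tfrac12|\xi|^2\big\}.\tag{2.1}$$

This is the conjugate of a strongly convex function. The maximizer is $\xi=\nabla e_\psi(z)$, and it is characterized by $z-\xi\in\partial(-\psi)(\xi)$. Hence $e_\psi$ belongs to the *convex* set

$$\mathcal E:=\{e\in C^1(\mathbb R^m)\mid e\text{ is convex},\ \nabla e\text{ is 1-Lipschitzian},\ |z-\nabla e(z)|\le R\text{ for all }z\}.$$

For $e\in\mathcal E$ the Hessian $M:=\nabla^2e$ exists almost everywhere and satisfies $0\preceq M\preceq I$. Define

$$\xi_e:=\nabla e,\qquad y_e(z):=z-\xi_e(z),\qquad D_e:=\det M,\qquad A_e:=\operatorname{adj}M-(\det M)I,$$

where $\operatorname{adj}$ is the adjugate matrix, equal to $1$ if $m=1$. If $M$ has eigenvalues $\mu_i$, then $A_e$ has eigenvalues $(1-\mu_i)\prod_{j\ne i}\mu_j$. Thus $0\le D_e\le1$ and $0\preceq A_e\preceq I$.

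For $H\in C^2(\mathbb R^m)$ put

$$J_H(e):=\int\rho(\xi_e)H(y_e)D_e\,dz,$$

$$\sigma_{H,e}:=D_e\langle\nabla\rho(\xi_e),\nabla H(y_e)\rangle+\rho(\xi_e)\operatorname{tr}\big(\nabla^2H(y_e)A_e\big).\tag{2.2}$$

Let $\sigma^+_{H,e}$ and $\sigma^-_{H,e}$ be obtained by replacing both the scalar product and the matrix $\nabla^2H$ in (2.2) by their positive parts and by their negative parts, respectively. Then $\sigma^\pm_{H,e}\ge0$ and $\sigma_{H,e}=\sigma^+_{H,e}-\sigma^-_{H,e}$. These functions are bounded uniformly in $e$ and vanish outside the compact set $Z:=\operatorname{supp}\rho+R\mathbb B$.

**LEMMA 2.1** (Properties of the parametrization).

(i) *If $e=e_\psi$, and $\theta$ is bounded, Borel and compactly supported in its first variable, then*
$$\int\theta(\xi_e,y_e)D_e\,dz=\int\theta(\xi,-\nabla\psi(\xi))\,d\xi.$$

(ii) *Let $e_k\to e$ pointwise in $\mathcal E$. Then $\xi_{e_k}\to\xi_e$ locally uniformly, while $D_{e_k}\to D_e$ and $A_{e_k}\to A_e$ in the weak-star topology of $L^\infty$. If also $H_k\to H$ in $C^2(R\mathbb B)$, then $J_{H_k}(e_k)\to J_H(e)$, and $\sigma^\pm_{H_k,e_k}\to\sigma^\pm_{H,e}$ in the weak-star topology.*

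(iii) *Let $e=e_\psi$. Then $D_e=0$ at almost every $z$ for which $\partial(-\psi)(\xi_e(z))$ is not a singleton. Both $D_e$ and $A_e$ vanish at almost every $z$ for which this set has dimension at least two. They also vanish almost everywhere on $\xi_e^{-1}(E)$ whenever $\mathcal H^{m-1}(E)=0$.*

*Proof.* The fiber of the Lipschitzian map $\xi_e$ over $\xi$ is the convex set $\xi+\partial(-\psi)(\xi)$. It is a singleton for almost every $\xi$, so (i) is the area formula.

In (ii), pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the functions and their gradients. If uniformly Lipschitzian maps converge locally uniformly, then all minors of their Jacobians converge in the weak-star topology [7, Theorem 8.20]. The function $D_e$ and the entries of $A_e$ are affine combinations of such minors. All other factors in $J$ and $\sigma^\pm$ converge uniformly on $Z$.

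For (iii), note that $M(z)$, where it exists, annihilates the direction space of the fiber through $z$. This gives the first two claims, since $\operatorname{adj}M=0$ when $\operatorname{rank}M\le m-2$.

In the last claim we may assume that $m\ge2$ and that $E$ is Borel. Suppose that $\operatorname{rank}M\ge m-1$ on a subset of $\xi_e^{-1}(E)$ of positive measure. For some $j$, the columns of $M$ other than the $j$th are then independent on a subset of positive measure. By Fubini's theorem this subset meets some hyperplane $\{z_j=\text{const}\}$ in positive $(m-1)$-dimensional measure. The area formula on that hyperplane yields $\mathcal H^{m-1}(E)>0$, a contradiction. ∎

**THEOREM 2.2** (Increment identity). *For $H\in C^2(\mathbb R^m)$, $e_0,e_1\in\mathcal E$ and $e_s:=(1-s)e_0+se_1$, one has*

$$J_H(e_1)-J_H(e_0)=\int_0^1\!\!\int\sigma_{H,e_s}(z)\,\big(e_1(z)-e_0(z)\big)\,dz\,ds.\tag{2.3}$$

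*In particular, $\int\sigma_{H,e}\,dz=0$ for every $e\in\mathcal E$.*

*Proof.* Assume first that $e_0,e_1$ are $C^\infty$ with Hessians at least $\varepsilon I$, where $\varepsilon>0$. Then $\nabla e_s$ is a diffeomorphism of $\mathbb R^m$, and its inverse $z_s(\xi)$ is smooth in $(s,\xi)$. Put

$$y_s(\xi):=z_s(\xi)-\xi,\qquad q_s(\xi):=(e_1-e_0)(z_s(\xi)),\qquad M:=\nabla^2e_s(z_s(\xi)).$$

Differentiating $\nabla e_s(z_s(\xi))=\xi$ gives

$$\nabla_\xi y_s=M^{-1}-I,\qquad \partial_sy_s=-M^{-1}\nabla(e_1-e_0)(z_s)=-\nabla q_s.$$

Since $J_H(e_s)=\int\rho H(y_s)\,d\xi$, integration by parts yields

$$\begin{aligned}\frac d{ds}J_H(e_s)&=-\int\rho\,\langle\nabla H(y_s),\nabla q_s\rangle\,d\xi\\&=\int q_s\Big[\langle\nabla\rho,\nabla H(y_s)\rangle+\rho\operatorname{tr}\big(\nabla^2H(y_s)(M^{-1}-I)\big)\Big]d\xi.\end{aligned}$$

Substituting $d\xi=\det M\,dz$ and integrating in $s$ gives (2.3).

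In general, let $k_\varepsilon$ be an even mollifier and put $e^\varepsilon:=(1-\varepsilon)\,e*k_\varepsilon+\frac\varepsilon2|\cdot|^2$. Then $\varepsilon I\preceq\nabla^2e^\varepsilon\preceq I$ and $y_{e^\varepsilon}=(1-\varepsilon)\,y_e*k_\varepsilon$, so $e^\varepsilon\in\mathcal E$. The operation $e\mapsto e^\varepsilon$ is affine, and $e^\varepsilon\to e$ locally uniformly. Lemma 2.1(ii) and dominated convergence in $s$ let us pass to the limit in (2.3). The last assertion follows by taking $e_1=e_0+1$. ∎

We return to problem (1.2). If $K(x)\ne\emptyset$, then $-\varphi(x,\cdot)$ is convex and $R$-Lipschitzian, with subdifferential $\operatorname{co}\Psi(x,\xi)$. Hence almost every type has a unique answer $\hat y(x,\xi)$. Let $e(x,\cdot)$ be the transform (2.1) of $\varphi(x,\cdot)$. Lemma 2.1(i) gives

$$\Phi(x)=J_{F(x,\cdot)}\big(e(x,\cdot)\big).$$

Fix $\bar x$ with $K(\bar x)\neq\emptyset$. We write $\xi(z)$, $y(z)$, $D$, $A$, $\sigma$ and $\sigma^\pm$ for the objects associated with $e(\bar x,\cdot)$ and $H=F(\bar x,\cdot)$. Thus $(\xi(z),y(z))$ is the unique pair satisfying

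$$\xi(z)+y(z)=z,\qquad y(z)\in\operatorname{co}\Psi(\bar x,\xi(z)).$$

We also put $c:=\int\rho(\xi)\nabla_xF(\bar x,\hat y(\bar x,\xi))\,d\xi$.

**THEOREM 2.3** (Chain rule through the value function). *Assume that*

(L) *$\varphi$ is finite and Lipschitzian around $(\bar x,\xi)$ for every $\xi\in\mathbb R^m$.*

*Then $\Phi$ is Lipschitzian around $\bar x$. The sets $S(z):=\{w\mid(w,-y(z))\in\bar\partial\varphi(\bar x,\xi(z))\}$ contain $\bar\partial_xe(\bar x,z)$, and*

$$\bar\partial\Phi(\bar x)\subset\mathcal S:=c+\int\sigma^+(z)S(z)\,dz-\int\sigma^-(z)S(z)\,dz.\tag{2.4}$$

*If the directional derivative $e'(\bar x,z;d)$ in $x$ exists for almost every $z$, then*

$$\Phi'(\bar x;d)=\langle c,d\rangle+\int\sigma(z)\,e'(\bar x,z;d)\,dz.\tag{2.5}$$

*Proof.* The maximizer in (2.1) lies within distance $R$ of $z$. By (L) and compactness, $e(\cdot,z)$ is therefore Lipschitzian around $\bar x$, uniformly for $z$ in any bounded set. Identity (2.3) then shows that $\Phi$ is Lipschitzian around $\bar x$.

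Suppose that $e(\cdot,z)$ is differentiable at a point $x$ near $\bar x$, and let $\xi_x:=\nabla_ze(x,z)$. We have

$$\varphi(x',\xi')\le e(x',z)-\langle\xi',z\rangle+\tfrac12|\xi'|^2,$$

with equality at $(x,\xi_x)$. Hence $(\nabla_xe(x,z),\xi_x-z)$ is a Fréchet supergradient of $\varphi$ and lies in $\bar\partial\varphi(x,\xi_x)$. As $x\to\bar x$ we have $\xi_x\to\xi(z)$. Taking limits and convex hulls gives $\bar\partial_xe(\bar x,z)\subset S(z)$. In particular, $S$ has nonempty convex values and a compact graph over $Z$.

Now take $x_k\to\bar x$ and $t_k\downarrow0$. Put $x_k':=x_k+t_kd$ and $q_k:=(e(x_k',\cdot)-e(x_k,\cdot))/t_k$. The $q_k$ are uniformly bounded on $Z$. Write

$$\Phi(x_k')-\Phi(x_k)=J_{F(x_k',\cdot)-F(x_k,\cdot)}\big(e(x_k',\cdot)\big)+\Big[J_{F(x_k,\cdot)}\big(e(x_k',\cdot)\big)-J_{F(x_k,\cdot)}\big(e(x_k,\cdot)\big)\Big].$$

The difference quotients of $F$ converge uniformly on $R\mathbb B$. By Lemma 2.1, the first term divided by $t_k$ therefore tends to $\langle c,d\rangle$. Applying (2.3) to the bracket, we obtain

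$$\frac{\Phi(x_k')-\Phi(x_k)}{t_k}=\langle c,d\rangle+\int(\sigma_k^+-\sigma_k^-)\,q_k\,dz+o(1).\tag{2.6}$$

Here $\sigma_k^\pm$ is the average of $\sigma^\pm_{F(x_k,\cdot),e}$ over the segment from $e(x_k,\cdot)$ to $e(x_k',\cdot)$. These averages are nonnegative and uniformly bounded. By Lemma 2.1(ii) they converge weak-star to $\sigma^\pm$.

Under the hypothesis of (2.5), take $x_k=\bar x$. Then $q_k$ converges in $L^1(Z)$, and (2.6) gives (2.5).

In general, let $\overline q(z)$ and $\underline q(z)$ be the maximum and minimum of $\langle w,d\rangle$ over $S(z)$. Since $\bar\partial_xe(\bar x,z)\subset S(z)$, the positive parts of $q_k-\overline q$ and $\underline q-q_k$ tend to zero pointwise, and hence in $L^1(Z)$. Thus (2.6) yields

$$\Phi^\circ(\bar x;d)\le\langle c,d\rangle+\int(\sigma^+\overline q-\sigma^-\underline q)\,dz.$$

The right-hand side is the support function of $\mathcal S$, which proves (2.4). ∎

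It remains to estimate $S(z)$ by the initial data. Let $f$ and $g$ be locally Lipschitzian. For $y\in K(\bar x)$ consider the system

$$\begin{gathered}(w,\lambda_0\xi)\in\lambda_0\partial f(\bar x,y)+\sum_{i=1}^p\lambda_i\partial g_i(\bar x,y)+\{0\}\times N(y;Y),\\ \lambda_i\ge0,\qquad\lambda_ig_i(\bar x,y)=0,\qquad i=1,\dots,p.\end{gathered}\tag{2.7}$$

Let $\Lambda_1(y,\xi)$ be the set of its solutions $(w,\lambda)$ for $\lambda_0=1$, and $\Lambda_0(y)$ the set for $\lambda_0=0$. We call $\bar x$ *lower-level regular* if $K(\bar x)\ne\emptyset$ and $\Lambda_0(y)=\{0\}$ for all $y\in K(\bar x)$. This is the nonsmooth Mangasarian–Fromovitz condition. It is known to imply (L) and

$$\partial\varphi(\bar x,\xi)\subset\{(w,-y)\mid y\in\Psi(\bar x,\xi),\ (w,\lambda)\in\Lambda_1(y,\xi)\text{ for some }\lambda\};\tag{2.8}$$

see [15, 10.13, 10.14 and 10.50] and compare [8, (5.10)].

Define the following set of finite convex combinations:

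$$W(z):=\Big\{\sum_s\eta_s(w_s,\lambda^s)\ \Big|\ y_s\in\Psi(\bar x,\xi(z)),\ (w_s,\lambda^s)\in\Lambda_1(y_s,\xi(z)),\ \sum_s\eta_sy_s=y(z)\Big\}.$$

Let $U(z)$ be its projection onto the $w$-component. By Carathéodory's theorem, $n+m+1$ terms suffice for $U(z)$. Estimate (2.8) gives

$$S(z)\subset U(z).\tag{2.9}$$

## 3. Bilevel programs with smooth data

We consider two settings.

**(S1)** $K(x)\equiv Y$, and $\nabla_xf$ exists and is continuous. No differentiability in $y$ is required.

**(S2)** The functions $f,g$ are $C^1$ and $K(\bar x)\ne\emptyset$. Near each $y\in K(\bar x)$ the set $Y$ coincides with an affine subspace $y+T_y$, and the active gradients $\nabla_yg_i(\bar x,y)$, restricted to $T_y$, are linearly independent.

For a mixed-integer follower, $T_y$ is the space of continuous variables.

Under (S2) the point $\bar x$ is lower-level regular. Each $y\in\Psi(\bar x,\xi)$ has a unique multiplier $\lambda$, and (2.7) gives

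$$w=w(y,\xi):=\nabla_xf(\bar x,y)+\sum_i\lambda_i\nabla_xg_i(\bar x,y).$$

Under (S1) we define $U(z)$ using $w(y,\xi):=\nabla_xf(\bar x,y)$. Then (L) and (2.9) follow from Danskin's theorem [15, Theorem 10.31].

We say that a type $\xi\in\operatorname{supp}\rho$ has a *collinear tie* if $\Psi(\bar x,\xi)$ lies in a line and contains more than two points.

**THEOREM 3.1** (Exact derivative and optimality conditions). *Assume* (S1) *or* (S2).

(i) *The function $\Phi$ is directionally differentiable at $\bar x$, and* (1.3) *holds for all $d$. If $\bar x$ is a local solution of* (1.2), *then the right-hand side of* (1.3) *is nonnegative on the contingent cone to $X$ at $\bar x$. Conversely, if $\bar x\in X$ and it is positive at all nonzero vectors of that cone, then $\bar x$ is a strict local solution.*

(ii) *If the types with a collinear tie form an $\mathcal H^{m-1}$-null set, then $\Phi$ is strictly differentiable at $\bar x$. For every measurable selection $w(z)\in U(z)$ one then has*

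$$\nabla\Phi(\bar x)=c+\int\sigma(z)w(z)\,dz.$$

(iii) *If $F(\bar x,\cdot)$ is convex, then $\bar\partial\Phi(\bar x)=\mathcal S=c+\int\sigma U\,dz$. If in addition $\bar x$ is a local solution, then every measurable selection $w(z)\in U(z)$ satisfies*

$$0\in c+\int\sigma(z)w(z)\,dz+N(\bar x;X).\tag{3.1}$$

*If this solution lies in $\operatorname{int}X$, then $\Phi$ is strictly differentiable at $\bar x$.*

*Proof.* For points $y_s'\in K(x)$ and convex weights $\eta_s$ we have $\varphi(x,\xi)\le\sum_s\eta_s(f(x,y_s')-\langle\xi,y_s'\rangle)$. Inserting this into (2.1) gives

$$e(x,z)\le\sum_s\eta_sf(x,y_s')+\tfrac12\Big|z-\sum_s\eta_sy_s'\Big|^2.\tag{3.2}$$

Equality holds if $x=\bar x$, $y_s'\in\Psi(\bar x,\xi(z))$ and $\sum_s\eta_sy_s'=y(z)$.

Take $w=\sum_s\eta_sw(y_s,\xi(z))\in U(z)$. Under (S1) put $y_s(t):=y_s$. Under (S2) the implicit function theorem gives $C^1$ curves $y_s(t)\in K(\bar x+td)$ that start at $y_s$ and keep the active constraints active. The multiplier equation then yields

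$$\langle\nabla_yf(\bar x,y_s)-\xi(z),\dot y_s(0)\rangle=\sum_i\lambda_i^s\langle\nabla_xg_i(\bar x,y_s),d\rangle.$$

In both cases the right-hand side of (3.2) along these curves has derivative $\langle w,d\rangle$ at $t=0$. Together with Theorem 2.3 this gives

$$\min_{S(z)}\langle\cdot,d\rangle\le\liminf_{t\downarrow0}\frac{e(\bar x+td,z)-e(\bar x,z)}t\le\limsup_{t\downarrow0}\frac{e(\bar x+td,z)-e(\bar x,z)}t\le\inf_{U(z)}\langle\cdot,d\rangle.$$

By (2.9) all four quantities are equal. Since $S(z)$ is compact and convex, it follows that $U(z)=S(z)$. Formula (1.3) is now (2.5). The remaining claims in (i) hold for every Lipschitzian, directionally differentiable function on $\mathbb R^n$.

For (ii), Lemma 2.1(iii) shows that $\Psi(\bar x,\xi(z))$ has at most two points for almost every $z$ with $\sigma^+(z)+\sigma^-(z)>0$. Their weights are determined by $y(z)$, so $U(z)$ is a singleton. Hence $\mathcal S$ is a singleton, and (2.4) applies.

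For (iii), convexity makes $\sigma^-$ a multiple of $D$. Thus $\sigma^-=0$ at almost every $z$ for which $U(z)$ is not a singleton. Consequently $\mathcal S=c+\int\sigma U\,dz$, and (1.3) becomes $\Phi'(\bar x;d)=\min_{v\in\mathcal S}\langle v,d\rangle$. Each $v\in\mathcal S$ is therefore a Fréchet supergradient, which gives equality in (2.4).

At a local solution, each such $v$ is nonnegative on the contingent cone. This proves (3.1). At an interior solution it forces $\mathcal S=\{0\}$. ∎

Collinear ties cannot occur if $Y\subset\{0,1\}^m$ or if $Y$ lies in a sphere. When they do occur, they can produce kinks.

*Example 3.2* (A null set of types decides optimality). Let $n=m=1$, $Y=\{-1,0,1\}$ and $\rho(0)>0$. Take

$$f=x(1-y^2),\qquad F=\rho(0)x-y^2,\qquad\bar x=0.$$

For $|z|<1$ we have $\xi(z)=0$, $D=0$, $A=1$, $\sigma=-2\rho(0)$ and $U(z)=[0,1-|z|]$. For $|z|>1$ we have $U(z)=\{0\}$. Hence

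$$\Phi'(0;d)=\rho(0)d-2\rho(0)\min\{d,0\}=\rho(0)|d|,$$

and $0$ is a strict local solution on $X=\mathbb R$. Here $c\ne0$, whereas $\nabla_xf$ vanishes at the answer of every type $\xi\ne0$. So no average of conditions (1.1) over types can hold, even with a penalty parameter depending on $\xi$.

*Remark 3.3* (Relation to known formulas). Since $\int\sigma\,dz=0$, the gradient $\nabla_xf$ drops out of (1.3) when it has the same value at all answers. This is the counterpart of the independence property in [8, Remark 3.1].

Suppose next that (S1) holds, that $f$ is $C^2$, and that all types near $\operatorname{supp}\rho$ have unique interior answers with $\nabla^2_{yy}f\succ0$. Then $\sigma\,dz=\operatorname{div}_\xi(\rho\nabla_yF(\bar x,\hat y))\,d\xi$. Integration by parts recovers the implicit-function formula

$$\nabla\Phi(\bar x)=c-\int\rho\,\nabla^2_{xy}f\,(\nabla^2_{yy}f)^{-1}\nabla_yF\,d\xi.$$

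Condition (1.1) comes from the penalty function $F+r(f-\varphi)$. For a single constrained follower, iterations based on this penalty can converge to points that are not Clarke stationary, even when the lower level is strongly convex [19]. Under (S1), consider the averaged penalty

$$P_r(x):=\int\rho(\xi)\min_{y\in Y}\Big\{F(x,y)+r\big(f(x,y)-\langle\xi,y\rangle-\varphi(x,\xi)\big)\Big\}\,d\xi.$$

Let $\hat y_r(x,\xi)$ be the inner minimizer, which is unique for almost every $\xi$.

**COROLLARY 3.4** (Consistency of the value function penalty). *Under* (S1), *the function $P_r$ is differentiable, with*

$$\nabla P_r(x)=\int\rho\,\Big[\nabla_xF(x,\hat y_r)+r\big(\nabla_xf(x,\hat y_r)-\nabla_xf(x,\hat y)\big)\Big]d\xi.$$

*If $x_k\to\bar x$ and $r_k\to\infty$, then $\nabla P_{r_k}(x_k)$ is bounded and its cluster points lie in $\mathcal S$. It converges to $\nabla\Phi(\bar x)$ under the hypothesis of Theorem* 3.1(ii). *Its cluster points lie in $\bar\partial\Phi(\bar x)$ if $F(\bar x,\cdot)$ is convex.*

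*Proof.* Regard $(x,t)$ as the leader's variable and $f+tF$ as the follower's cost. This program satisfies (S1). Let $\hat\Phi(x,t)$ be its objective and $V(x,t)$ the $\rho$-average of its value function.

By Danskin's theorem and dominated convergence, $V$ is differentiable and $\partial_tV=\hat\Phi$. Hence

$$P_r(x)=r\big(V(x,1/r)-V(x,0)\big)=r\int_0^{1/r}\hat\Phi(x,t)\,dt.$$

The first equality gives the gradient formula. The second gives

$$\limsup_k\langle\nabla P_{r_k}(x_k),d\rangle\le\hat\Phi^\circ((\bar x,0);(d,0)).$$

At $(\bar x,0)$ the enlarged program has the same weights $\sigma^\pm$, and its sets $U(z)$ project onto the original ones. By (2.4), the right-hand side is at most $\max_{v\in\mathcal S}\langle v,d\rangle$. Since $d$ is arbitrary, the sequence is bounded and clusters in $\mathcal S$. The last two claims follow from the proof of Theorem 3.1. ∎

## 4. Bilevel programs with Lipschitzian data

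For nonsmooth data the chain rule gives a counterpart of [8, Theorem 5.1] without partial calmness.

**THEOREM 4.1** (Necessary conditions under lower-level regularity). *Let $f,g$ be locally Lipschitzian, and let $\bar x$ be a lower-level regular local solution of* (1.2). *Then there are bounded measurable selections $w^\pm(z)\in U(z)$, $z\in Z$, such that*

$$0\in c+\int(\sigma^+w^+-\sigma^-w^-)\,dz+N(\bar x;X).\tag{4.1}$$

*Proof.* Regularity implies (L), so $\Phi$ is Lipschitzian around $\bar x$. Therefore $0\in\partial\Phi(\bar x)+N(\bar x;X)$. Now apply (2.4) and (2.9). ∎

*Remark 4.2* (A single follower). Let $f,g$ be locally Lipschitzian. Let $\bar x$ be a lower-level regular local minimizer on $X$ of the classical objective $\varphi_o(x):=\min\{F(x,y)\mid y\in\Psi(x,0)\}$. The example in Section 1 excludes an exact rule of type (4.1) for this problem, but an approximate one holds.

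Let $\Phi_t$ be the objective (1.2) for the follower's cost $f+tF$ and a density supported in $t^2\mathbb B$. Every answer $y$ of such a type satisfies

$$f(x,y)+tF(x,y)\le\varphi(x,0)+t\varphi_o(x)+2Rt^2.$$

Hence $\Phi_t(\bar x)\le\varphi_o(\bar x)+2Rt$. Since $\varphi(\cdot,0)$ is continuous near $\bar x$, we also have $\liminf_{t\downarrow0}\Phi_t(x_t)\ge\varphi_o(x)$ whenever $x_t\to x$ near $\bar x$. Thus the minimizers $x_t$ of $\Phi_t+|\cdot-\bar x|^2$ over $X$ within a small closed ball converge to $\bar x$. Regularity persists near $\bar x$, so these points satisfy (4.1) for the perturbed data, with $2(\bar x-x_t)$ in place of $0$.

## 5. Bilevel programs without lower-level regularity

Now let the followers differ also in their resources, so that

$$K(x,b):=\{y\in Y\mid g(x,y)\le b\}.$$

The vector $b$ is independent of $\xi$ and has a $C^1$ density $\kappa$ with compact support $B\subset\mathbb R^p$. We attach the argument $b$ to all earlier objects formed with $g-b$ in place of $g$. The value function is lower semicontinuous in $b$, so the functions derived from it are Borel. The leader minimizes

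$$\bar\Phi(x):=\int\kappa(b)\Phi(x,b)\,db$$

over $X$. We put $\bar c:=\int\kappa(b)c(b)\,db$.

Without regularity, pieces of the feasible set can appear or vanish, and $\varphi$ can be discontinuous. These events are recorded by the *abnormal multipliers*

$$\mathcal A(b):=\{(w,\lambda)\in\Lambda_0(y,b)\mid y\in K(\bar x,b),\ |\lambda|_1=1\},\qquad b\in B.$$

**THEOREM 5.1** (Necessary conditions with no constraint qualification). *Let $f,g$ be locally Lipschitzian, and let $K(\bar x,b)\ne\emptyset$ for all $b$ in a neighborhood of $B$. Then $\bar\Phi$ is Lipschitzian around $\bar x$. For every $v\in\partial\bar\Phi(\bar x)$ there exist*

- *selections $(w^\pm,\lambda^\pm)(z,b)\in W(z,b)$, defined almost everywhere and integrable with respect to $\kappa\sigma^\pm\,dz\,db$, and*
- *a finite signed measure $\nu$ on $\operatorname{gph}\mathcal A$, with $|\nu|\{b\in E\}=0$ whenever $\mathcal H^{p-1}(E)=0$,*

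*such that*

$$v=\bar c+\iint\kappa\,(\sigma^+w^+-\sigma^-w^-)\,dz\,db+\int w\,d\nu\tag{5.1}$$

*and, for all $\theta\in C^1(\mathbb R^p)$,*

$$\int\Phi(\bar x,b)\nabla(\kappa\theta)(b)\,db=\iint\kappa\theta\,(\sigma^+\lambda^+-\sigma^-\lambda^-)\,dz\,db+\int\theta(b)\lambda\,d\nu.\tag{5.2}$$

*In particular, if $\bar x$ is a local minimizer of $\bar\Phi$ on $X$, then these relations hold with some $v\in-N(\bar x;X)$.*

The leader's objective has coefficient one in (5.1). Equation (5.2) ties the abnormal term to the leader's cost at $\bar x$. Corollary 5.2 gives conditions under which it determines that term completely.

*Proof.* **Step 1: Penalized followers.** Write $\mathbf 1=(1,\dots,1)$. Choose a bounded open set $O\supset B$, an open ball $\Omega$ around $\bar x$, and $\delta_0>0$ such that $K(x,b-\delta_0\mathbf 1)\ne\emptyset$ on $\Omega\times O$. Let $\ell$ be a Lipschitz constant of $f$ and the $g_i$ near $\overline\Omega\times Y$. Constants $C$ below are independent of $k$, $x\in\Omega$ and $b\in O$.

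Consider followers with the feasible set $Y$ and the cost

$$f_k(x,y,b):=f(x,y)+\tfrac k2|(g(x,y)-b)_+|^2,$$

and put $\mu_k(x,y,b):=k(g(x,y)-b)_+$. The index $k$ marks the objects belonging to these followers. They have no functional constraints, so Theorem 2.3 applies at every point, with $x$, $b$ or $(x,b)$ as the leader's variable.

For $\xi$ in a bounded set, comparison with a feasible point gives

$$|\varphi_k(x,\xi,b)|\le C,\qquad|(g(x,y)-b)_+|\le Ck^{-1/2}\quad\text{for }y\in\Psi_k(x,\xi,b).\tag{5.3}$$

Let $x_k\to\bar x$ and $b_k\to b\in O$. By (5.3), cluster points of penalized answers lie in $K(\bar x,b)$. For $0<\delta\le\delta_0$, points of $K(\bar x,b-\delta\mathbf 1)$ eventually incur no penalty. Therefore

$$\varphi(\bar x,\xi,b)\le\liminf_k\varphi_k(x_k,\xi,b_k)\le\limsup_k\varphi_k(x_k,\xi,b_k)\le\varphi(\bar x,\xi,b-\delta\mathbf 1).$$

Call $b$ *good* if the last expression tends to the first as $\delta\downarrow0$, for every $\xi$. Almost every $b\in O$ is good. Indeed, it suffices to consider rational $\xi$, and $\varphi(\bar x,\xi,\cdot)$ is monotone on lines parallel to $\mathbf 1$.

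For good $b$, the $R$-Lipschitzian functions $\varphi_k(x_k,\cdot,b_k)$ converge locally uniformly. Hence

$$e_k(x_k,\cdot,b_k)\to e(\bar x,\cdot,b)\quad\text{pointwise},\tag{5.4}$$

and Lemma 2.1(ii) applies. The same argument works at each $x\in\Omega$, so $\bar\Phi_k\to\bar\Phi$ pointwise on $\Omega$.

**Step 2: A uniform bound on the multipliers.** Fix $k$ and $x\in\Omega$. The gradient $\bar\mu_k(z,b):=-\nabla_be_k(x,z,b)$ exists for almost every $(z,b)$.

Take any convex combination $\sum_s\eta_sy_s=y_k(z,b)$ of points $y_s\in\Psi_k(x,\xi_k(z,b),b)$. Inequality (3.2) gives a $C^1$ majorant of $e_k(x,z,\cdot)$ that touches it at $b$. Wherever the gradient exists, *every* such combination therefore satisfies

$$\sum_s\eta_s\mu_k(x,y_s,b)=\bar\mu_k(z,b)\ge0.\tag{5.5}$$

For $H\in C^2$, Fubini's theorem and (2.5) give

$$\nabla_bJ_H\big(e_k(x,\cdot,b)\big)=-\int\sigma_{H,e_k}\,\bar\mu_k\,dz\quad\text{for almost every }b.\tag{5.6}$$

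Take $H_0(y):=\frac12|y|^2$ and define

$$\Gamma_k(b):=-J_{H_0}\big(e_k(x,\cdot,b)\big)-(R+1)\int|\nabla\rho(\xi)|\,\varphi_k(x,\xi,b)\,d\xi.$$

This function is locally Lipschitzian, and $|\Gamma_k|\le C$ on $O$ by (5.3). Differentiate its first term by (5.6). For the second term use Danskin's theorem, Lemma 2.1(i), (iii) and (5.5). We obtain $\nabla\Gamma_k=\int\tau_k\bar\mu_k\,dz$ almost everywhere, where

$$\tau_k:=D_k\big(\langle\nabla\rho(\xi_k),y_k\rangle+(R+1)|\nabla\rho(\xi_k)|\big)+\rho(\xi_k)\operatorname{tr}A_k.$$

Since $|y_k|\le R$, we have $\tau_k\ge D_k|\nabla\rho(\xi_k)|+\rho(\xi_k)\operatorname{tr}A_k$. It follows that $\nabla\Gamma_k\ge0$ and $\sigma_k^++\sigma_k^-\le C\tau_k$. For $0\le\theta\in C^1$, integration by parts yields

$$\iint\kappa\theta\,(\sigma_k^++\sigma_k^-)\,|\bar\mu_k|_1\,dz\,db\le-C\int\Gamma_k\sum_i\partial_i(\kappa\theta)\,db.\tag{5.7}$$

For $\theta=1$ the right-hand side is bounded uniformly in $k$ and $x$.

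**Step 3: Subgradients of the approximations.** Call $(\eta_s,y_s,w_s)_{s=0}^{n+m}$ *admissible* at $(z,b)$ if $(\eta_s,y_s)$ is a convex combination as in Step 2 and

$$(w_s,\xi_k(z,b))\in\partial f(x,y_s)+\sum_i\lambda^s_i\,\partial g_i(x,y_s)+\{0\}\times N(y_s;Y),\qquad\lambda^s:=\mu_k(x,y_s,b).\tag{5.8}$$

Then $|w_s|\le\ell(1+|\lambda^s|_1)$, and the admissible tuples form a compact graph over $Z\times B$.

By Carathéodory's theorem, the corresponding sums $\sum_s\eta_sw_s$ form a convex set. This set contains $S_k(z,b)$, by (2.9) and the subdifferential sum and chain rules.

Apply (2.4) for each $b$, and apply Fatou's lemma to the difference quotients defining $\bar\Phi_k^\circ$. Comparing support functions shows that every $v_k\in\bar\partial\bar\Phi_k(x)$ has the form

$$v_k=\bar c_k+\iint\kappa\Big(\sigma_k^+\sum_s\eta_s^+w_s^+-\sigma_k^-\sum_s\eta_s^-w_s^-\Big)dz\,db.\tag{5.9}$$

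The two families of admissible tuples can be chosen measurable, by Filippov's theorem [3, Theorem 8.2.10].

Relations (5.5) and (5.7) give $|v_k|\le C$. Hence the $\bar\Phi_k$ are uniformly Lipschitzian on $\Omega$. They converge uniformly to $\bar\Phi$, which is therefore Lipschitzian on $\Omega$.

**Step 4: Passage to the limit.** Let $v\in\partial\bar\Phi(\bar x)$. Uniform convergence provides, along a subsequence, points $x_k\to\bar x$ and subgradients $v_k\in\partial\bar\Phi_k(x_k)$ with $v_k\to v$ [15, Corollary 8.47]. Represent $v_k$ by (5.9).

Let $\Delta$ be the unit simplex of $\mathbb R^{p+1}$. Consider the compact set $Z\times B\times Y\times\ell\mathbb B\times\Delta$, with coordinates $(z,b,y,w,\lambda_0,\lambda)$. Define nonnegative measures $\pi_k^\pm$ on it by

$$\int\Theta\,d\pi_k^\pm:=\iint\kappa\sigma_k^\pm\sum_s\eta_sa_s\,\Theta\Big(z,b,y_s,\frac{w_s}{a_s},\frac1{a_s},\frac{\lambda^s}{a_s}\Big)dz\,db,\qquad a_s:=1+|\lambda^s|_1,$$

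using the family of tuples with the corresponding sign. Their masses are bounded by (5.5) and (5.7). Along a further subsequence they converge weakly to measures $\pi^\pm$.

We now pass to the limit, using (5.4), Lemma 2.1(ii) and dominated convergence in $b$. Formula (5.9) gives

$$v=\bar c+\int w\,d(\pi^+-\pi^-).\tag{5.10}$$

Take $H=F(x_k,\cdot)$ in (5.6), multiply by $\kappa\theta$, integrate by parts and use (5.5). In the limit,

$$\int\Phi(\bar x,b)\nabla(\kappa\theta)\,db=\int\theta\lambda\,d(\pi^+-\pi^-).\tag{5.11}$$

For continuous $\chi(z,b)$, the definition of $\pi_k^\pm$ similarly gives

$$\int\chi\lambda_0\,d\pi^\pm=\iint\chi\kappa\sigma^\pm\,dz\,db,\qquad\int\chi\lambda_0\,y\,d\pi^\pm=\iint\chi\kappa\sigma^\pm y(z,b)\,dz\,db.\tag{5.12}$$

**Step 5: Identification of the multipliers.** Every point of $\operatorname{supp}\pi^\pm$ is a limit of normalized entries of admissible tuples. By (5.3) it satisfies $y\in K(\bar x,b)$. If $g_i(\bar x,y)<b_i$, the corresponding component of $\mu_k$ eventually vanishes, so $\lambda_i=0$.

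Divide (5.8) by $a_s$ and pass to the limit. This gives (2.7) for $g-b$, where $\xi$ is a cluster point of the bounded values $\xi_k$. If $b$ is good, then (5.4) gives $\xi=\xi(z,b)$, and convergence of the optimal values gives $y\in\Psi(\bar x,\xi(z,b),b)$.

Restrict $\pi^+-\pi^-$ to $\{\lambda_0=0\}$, and let $\nu$ be its image under the projection onto $(b,w,\lambda)$. This measure is carried by $\operatorname{gph}\mathcal A$.

By (5.12), the measure $\lambda_0\pi^\pm$ has the $(z,b)$-marginal $\kappa\sigma^\pm\,dz\,db$. Disintegrate it with respect to this marginal. Almost every $b$ is good, so almost every conditional probability is carried by points with

$$y\in\Psi(\bar x,\xi(z,b),b),\qquad(w,\lambda)/\lambda_0\in\Lambda_1(y,\xi(z,b),b).$$

The conditional mean of $y$ is $y(z,b)$, again by (5.12). The vector $(w,\lambda)/\lambda_0$ is integrable with respect to $\lambda_0\pi^\pm$, because $\pi^\pm$ is finite. Let $(w^\pm,\lambda^\pm)(z,b)$ be its conditional mean.

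In finite dimensions, the mean of an integrable random vector lies in the convex hull of any set that carries it. Thus $(w^\pm,\lambda^\pm)(z,b)\in W(z,b)$. Splitting (5.10) and (5.11) over $\{\lambda_0>0\}$ and $\{\lambda_0=0\}$ gives (5.1) and (5.2).

By (5.4), the functions $\Gamma_k$ formed at $x_k$ converge boundedly almost everywhere on $O$ to a function $\Gamma$. Its distributional partial derivatives are nonnegative, so $\Gamma\in BV_{\rm loc}(O)$. Passing to the limit in (5.7) shows that the $b$-marginal of $|\nu|$ is at most $C\kappa\sum_i\partial_i\Gamma$. The derivative of a function of bounded variation vanishes on $\mathcal H^{p-1}$-null sets [2, Lemma 3.76]. This proves the remaining property of $\nu$.

Finally, a local minimizer satisfies $0\in\partial\bar\Phi(\bar x)+N(\bar x;X)$. ∎

Equation (5.2) shows that $\kappa\Phi(\bar x,\cdot)$ has bounded variation. Let $\omega$ be the singular part, with respect to Lebesgue measure, of $\sum_i\partial_i\big(\kappa\Phi(\bar x,\cdot)\big)$.

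**COROLLARY 5.2** (Exact gradient with discontinuous feasible sets). *In the setting of Theorem* 5.1, *assume the following.*

(a) *For almost every $b\in B$, the program with right-hand side $b$ satisfies* (S2) *and the hypothesis of Theorem* 3.1(ii).

(b) *For $\mathcal H^{p-1}$-almost every $b\in B$, the set $\mathcal A(b)$ has at most one element $(w(b),\lambda(b))$.*

*Then $\bar\Phi$ is strictly differentiable at $\bar x$, and*

$$\nabla\bar\Phi(\bar x)=\int\kappa(b)\nabla_x\Phi(\bar x,b)\,db-\int w(b)\,d\omega(b).\tag{5.13}$$

*Proof.* Take $v\in\partial\bar\Phi(\bar x)$. By (a) and the proof of Theorem 3.1(ii), the first two terms of (5.1) add up to $\int\kappa\nabla_x\Phi\,db$.

Also by (a), $\mathcal A(b)$ is empty for almost every $b$, so the $b$-marginal of $\nu$ is singular. Sum the components of (5.2), use $|\lambda|_1=1$ on $\operatorname{gph}\mathcal A$, and compare singular parts. This identifies the marginal as $-\omega$.

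By (b), $w=w(b)$ holds $|\nu|$-almost everywhere. Hence $v$ equals the right-hand side of (5.13), and $\partial\bar\Phi(\bar x)$ is a singleton. ∎

*Example 5.3* (Binary followers). In the setting of Theorem 5.1, let $Y\subset\{0,1\}^m$, let $f,g$ be $C^1$, and let $g(x,y)=\alpha(x)+\beta(y)$. No constraint is active off the finitely many hyperplanes $b_i=g_i(\bar x,y)$, and collinear ties are impossible. Thus (a) holds.

Outside an $\mathcal H^{p-1}$-null set, $b$ lies on such hyperplanes for at most one index $i$. Thus (b) holds, with $w(b)=\nabla\alpha_i(\bar x)$. The objective $\bar\Phi$ is therefore strictly differentiable at $\bar x$, and the whole first-order effect of the moving constraints is carried by the last term of (5.13).
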